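# How many spheres does an optimal random quantiser need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random quantiser consists of $n$ i.i.d. points in $\mathbb R^d$, whose distribution can be chosen to minimise the expected distortion of order $s$. For a target that is uniform in a ball or normal, the optimal distributions computed by Pronzato and Zhigljavsky are mixtures of a few concentric spheres. We show that, for every $d\ge2$ and $s>0$, no finite or countable mixture is optimal once $n$ is large, and we determine what is lost by using $k$ spheres. The relative excess distortion is equivalent to $C_*(n^{1/d}/k)^{d+1}$ whenever $n$ and $k/n^{1/d}$ tend to infinity, at arbitrary rates. The constant $C_*$ is explicit and involves $\zeta(d+1)$. We also obtain the limiting distribution of the best radii. The proof rests on a regularity theorem for the exact optimum: in the ball, it has a continuous positive density except within distance $O(n^{-1/d})$ of the boundary and of the centre.

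**keywords:** quantisation, random quantiser, spherically symmetric distribution, obstacle problem, optimal quadrature

## 1 Introduction

Let $U$ have distribution $\mu$ on $\mathbb R^d$, with density $\varphi$, and let $X_1,\dots,X_n$ be i.i.d. with distribution $\mathbb P$, independently of $U$. The expected distortion of this random quantiser is $D_n(\mathbb P)=\mathsf E\{\min_i\|U-X_i\|^s\}$. If $\mathbb P$ is held fixed while $n\to\infty$, the best choice is Zador's density $p\propto\varphi^{d/(d+s)}$ [5, 12]. Pronzato and Zhigljavsky [9] minimise $D_n$ for a given $n$ when $\mu$ is spherically symmetric. For the ball with $d=8$ and $s=2$, their algorithm reaches an efficiency of $0.9999$ with two spheres when $n=10^3$, and with four when $n=10^5$. They describe the optimum as a mixture of concentric spheres whose number grows slowly with $n$, a description taken up again in [10]. In related problems of information theory such a description is exact, because of analyticity; see, e.g., [11].

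We ask how many spheres are really needed, and where they should be placed. Throughout, $d\ge2$ and $s>0$ are fixed, and $\mu$ is either uniform in the unit ball or equal to $\mathcal N(0,\mathbf I_d/d)$. Let $D_n^*$ be the minimum of $D_n$, and $D_{n,k}^*$ its infimum over mixtures of $k$ spheres. For large $n$, exact optimality requires a continuum of spheres (Theorem 4.1). Our main result, Theorem 5.1, states that

$$\frac{D^*_{n,k}}{D^*_n}-1\sim C_*\Big(\frac{n^{1/d}}{k}\Big)^{d+1},\qquad n\to\infty,\quad k/n^{1/d}\to\infty, \tag{1}$$

and that the best radii have a limiting density proportional to $[\rho^{d-1}p(\rho)^{2+1/d}]^{1/(d+2)}$. Efficiency $1-\varepsilon$ thus requires about $n^{1/d}(C_*/\varepsilon)^{1/(d+1)}$ spheres. As $k$ is not bounded in terms of $n$, the loss (1) can be smaller than any power of $n$. It depends on the exact optimum at scales far below the distance between neighbouring points, about which weak convergence gives no information.

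Apart from [9], the closest work we know is that of Molchanov, Tontchev and Zuyev [6, 7], on optimality conditions and high-intensity limits when the points form a Poisson process. The optimality condition resembles an obstacle problem of order $d+1$. The link between optimal measures and obstacle problems is exploited in [2], for interaction energies leading to operators of order at most two. No maximum principle is available here, and we use energy estimates, as is customary for equations of higher order [1]. The constant $C_*$ comes from the optimality of the rectangle rule, which is classical for periodic Sobolev classes of integer order [13].

Section 2 sets up the optimisation problem. Section 3 describes the optimum at scale $n^{-1/d}$, and Section 4 at all smaller scales. Section 5 proves (1) and works out the two examples, and Section 6 concludes.

We write $\mathscr B_d(x,t)$ for a closed ball, $\mathscr B_d(t)=\mathscr B_d(0,t)$, $V_d$ for the volume of $\mathscr B_d(1)$, $\Omega_d=dV_d$ and $\delta=(d-1)/2$; $\delta_x$ is the Dirac measure at $x$. Spheres are centred at the origin. Spherically symmetric functions and measures are identified with their radial versions. We set $r_{\max}=1$ in the uniform case and $r_{\max}=\infty$ in the normal case. The positive constants $c,C$ do not depend on $n$ or $k$.

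## 2 The optimal distribution and its sensitivity function

### 2.1 Existence and optimality condition

In all integrals $B$ stands for $\mathscr B_d(u,t)$, and $r=\|u\|$. As in [9],

$$D_n(\mathbb P)=\iint[1-\mathbb P(B)]^n\,st^{s-1}\varphi(r)\,\mathrm du\,\mathrm dt. \tag{2}$$

**Lemma 2.1.** *For $n\ge2$, $D_n$ has a unique minimiser $\mathbb P_n^*$, which is spherically symmetric. Its support lies in $\mathscr B_d(1)$ in the uniform case, and in $\mathscr B_d(C\sqrt{\log n})$ in the normal case.*

*Proof.* The functional is weakly lower semicontinuous. Its sublevel sets are tight, since $D_n(\mathbb P)\ge \mathbb P\{\|X\|>R\}^n\,\mathsf E(R-\|U\|)_+^s$. A minimiser therefore exists. By strict convexity of $a\mapsto(1-a)^n$, two minimisers give the same mass to almost every ball with $r<1$. Their convolutions with $e^{-\|x\|^2}$ are analytic and agree on $\mathscr B_d(1)$, so the minimisers coincide. Uniqueness gives the symmetry and, by projection onto $\mathscr B_d(1)$, the claim in the uniform case.

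In the normal case, suppose that $\mathbb P=\mathbb P_n^*$ charges $E=\{\|x\|>R\}$, with $R\ge5$. Move a small fraction of this mass to $x_0\in\mathscr B_d(2)$. The only balls that lose mass meet $E$ and miss $x_0$, so they satisfy $t<r+2$ and $r>R/2-1$. Differentiating (2), by monotone convergence, and dividing by $n\mathbb P(E)$, we get

$$\iint_{x_0\in B,\ t\le1}[1-\mathbb P(B)]^{n-1}st^{s-1}\varphi(r)\,\mathrm du\,\mathrm dt\le \mathsf E\{(\|U\|+2)^s;\ \|U\|>R/2-1\}\le Ce^{-cR^2}.$$

Now $[1-\mathbb P(B)]^{n-1}\ge1-n\mathbb P(B)$ and $\int\mathbb P(B)\,\mathrm du=V_dt^d$. The mean of the left-hand side over $x_0$ is thus at least $c\int_0^1(1-nt^d)_+t^{d+s-1}\mathrm dt\ge cn^{-1-s/d}$, which bounds $R$. ∎

We now multiply lengths by $N=n^{1/d}$. Let $\nu$ be $n$ times the distribution of $NX$, where $X\sim\mathbb P_n^*$. We take $n$ large, so that $\nu$ is supported in $\mathscr B_d(N^2)$. Define

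$$m(\mathrm dB)=st^{s-1}\varphi(r/N)\,\mathrm du\,\mathrm dt,\qquad A=\nu(B),\qquad G(a)=(1-a/n)^n,\qquad f=-G'.$$

Then $\nu$ minimises $\mathcal D(\nu)=\int G(A)\,\mathrm dm=N^{d+s}D_n^*$ among measures of mass $n$. Its sensitivity function is the continuous function $S(x)=\int_{B\ni x}f(A)\,\mathrm dm$. With $\lambda_n=n^{-1}\int S\,\mathrm d\nu$,

$$v:=\lambda_n-S\ge0\ \text{ everywhere},\qquad v=0\ \text{ on }\operatorname{supp}\nu. \tag{3}$$

This is the condition in the Equivalence Theorem [9, Theorem 3.1]. For both targets, it follows by differentiating $\mathcal D$ along the segment from $\nu$ to $n\delta_x$.

### 2.2 Limits of the distortion and of $\lambda_n$

Let $Q=\Gamma(1+s/d)V_d^{-s/d}\big(\int_{\mathbb R^d}\varphi^{d/(d+s)}\big)^{1+s/d}$ be Zador's random-coding constant.

**Lemma 2.2.** *As $n\to\infty$, $\mathcal D(\nu)/n=n^{s/d}D_n^*\to Q$ and $\lambda_n\to\lambda:=sQ/d$.*

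*Proof.* Take finitely many cubes $C_i$ with disjoint $t_0$-neighbourhoods, and let $\pi_i$ be the $\mathbb P_n^*$-masses of these neighbourhoods. For $t\le t_0$, the mean of $\mathbb P_n^*(B)$ over $u\in C_i$ is at most $\pi_iV_dt^d/|C_i|$. Pass to a subsequence along which the $\pi_i$ converge. Jensen's inequality, Fatou's lemma and Hölder's inequality, with $\sum\pi_i\le1$, give

$$\liminf n^{s/d}D_n^*\ge\Gamma(1+s/d)V_d^{-s/d}\Big(\sum_i|C_i|\inf_{C_i}\varphi^{d/(d+s)}\Big)^{1+s/d}.$$

The right-hand side can be made arbitrarily close to $Q$.

Next let $\mathbb P$ be the probability measure with density $(1-\varepsilon)p+\varepsilon c(1+\|x\|)^{-d-1}$. For $\theta>0$, let $D^\theta$ be the integral (2) restricted to $t\le r+N$, with $[1-\theta\mathbb P(B)]_+^n$ in place of $[1-\mathbb P(B)]^n$. We have $\mathbb P(B)\ge c\varepsilon\min(t,1)^d(1+r)^{-d-1}$. The part $t>1$ is therefore $o(n^{-s/d})$, and dominated convergence applies to the part $t\le1$ after rescaling $t$. This gives $\limsup n^{s/d}D^\theta\le Q[\theta(1-\varepsilon)]^{-s/d}$. By convexity and (3),

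$$n^{s/d}D^\theta\ge n^{s/d}D_n^*-\lambda_n(\theta-1).$$

Let $\varepsilon\to0$. The choice $\theta=1$ gives the first limit. Letting $\theta\to1$ from either side gives the second. ∎

### 2.3 Spherical caps

Put $\alpha=r-t$ and $\beta=r+t$. We call $|\alpha|$ and $\beta$ the *ends* of $B$. Let $I=I(\alpha,\beta;\rho)$ be the fraction of the sphere of radius $\rho$ that lies in $B$. It equals $0$ or $1$ unless $|\alpha|<\rho<\beta$. In that case, by [9, Section 2.3], it is the regularised incomplete beta function $I_\upsilon(\delta,\delta)$, where

$$\upsilon=\frac{(\beta-\rho)(\rho-\alpha)}{4\rho r},\qquad 1-\upsilon=\frac{(\beta+\rho)(\rho+\alpha)}{4\rho r}. \tag{4}$$

For given $t$, $I$ is symmetric in $(r,\rho)$, and $\rho^{d-1}I\le C\min(t,\rho)^{d-1}$. We have $A=\int I\,\mathrm d\nu$ and

$$S(\rho)=\iint_{|\alpha|<\beta} f(A)\,I\,W\,\mathrm d\alpha\,\mathrm d\beta,\qquad W=\tfrac12\Omega_d\,st^{s-1}r^{d-1}\varphi(r/N). \tag{5}$$

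**Lemma 2.3.** *Let $|\alpha|<\rho<\beta$ and $j\ge1$. A derivative of $I$ of order $j$, along fixed directions of $(\alpha,\beta,\rho)$-space, is $O(\ell^{-j}I)$. Here $\ell$ is the smallest among those of the factors $\beta\pm\rho$, $\rho\pm\alpha$ that vary along these directions. Moreover,*

$$|\partial_\rho^jI|\le C\Big(\frac{t}{\rho r}\Big)^\delta\ell^{\delta-j},\qquad \ell=\min(\beta-\rho,\rho-|\alpha|). \tag{6}$$

*Proof.* By (4), $z=\log[\upsilon/(1-\upsilon)]$ is a signed sum of the logarithms of the four factors. Since $\mathrm d\upsilon/\mathrm dz=\upsilon(1-\upsilon)$, every derivative of $I$ with respect to $z$ is $O([\upsilon(1-\upsilon)]^\delta)=O(I)$. For (6), note that $16\rho^2r^2\upsilon(1-\upsilon)=(\beta^2-\rho^2)(\rho^2-\alpha^2)\le3\rho\ell\cdot4rt$. ∎

## 3 The optimal distribution at scale $n^{-1/d}$

Fix $b=1$ in the uniform case, and any $b\ge1$ in the normal case. Constants may depend on $b$. Define the measure $\omega$ on $(0,\infty)$ by $\nu(\mathrm d\rho)=\Omega_d\rho^{d-1}\omega(\mathrm d\rho)$. A density for $\omega$ at $\rho$ is the same as a density for $\mathbb P_n^*$ at points of norm $\rho/N$.

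Call a ball *relevant* if it meets $\mathscr B_d(bN)$, satisfies $t\le r+N^2$ and, in the uniform case, $r\le N+1$. Only relevant balls contribute to $S$ on $\mathscr B_d(bN)$. For fixed $j,l,c$ and large $n$,

$$|f^{(j)}(a)|\le e^{-a/2}\ \ (0\le a\le n),\qquad e^{-c\min(t,N)^d}|\varphi^{(j)}(r/N)|\le C(1+t)^{-l}\ \ (t\le r+N^2). \tag{7}$$

Indeed, the exponential suffices when $t\le2N^2$, and otherwise $r/N\ge\sqrt{t/2}$. In the uniform case the derivatives of $\varphi$ are taken away from its jump.

**Lemma 3.1.** *For large $n$:*

*(i) every relevant ball satisfies $A\ge c\min(t,N)^d-C$;*

*(ii) $\nu(\mathscr B_d(x,1))\le C$ for $\|x\|\le bN$, and hence $\omega([\rho,\rho+1])\le C$ for $1\le\rho\le bN$.*

*Proof.* (i) Let $b'=1$ in the uniform case and $b'=b+2$ in the normal case. For $\|x\|\le b'N$, the balls of radius at most $T$ that contain $x$ give
$$\lambda_n\ge S(x)\ge cT^{d+s}f(\nu(\mathscr B_d(x,2T))).$$
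As $f(a)\ge1-a$, we get $\nu(\mathscr B_d(x,2T))\ge1/2$ for a large fixed $T$. The intersection of a relevant ball with $\mathscr B_d(b'N)$ contains at least $c\min(t,N)^d-C$ disjoint balls of radius $2T$.

(ii) Let $x\in\operatorname{supp}\nu$ with $\|x\|\le bN+1$, and split $S(x)$ according to whether $B$ contains $\mathscr B_d(x,\varepsilon)$. By (i), with $b$ enlarged in the normal case, and (7),
$$\lambda_n=S(x)\le C\varepsilon+C\exp[-\nu(\mathscr B_d(x,\varepsilon))/4].$$
Since $\lambda>0$, this bounds $\nu(\mathscr B_d(x,\varepsilon))$ for a small fixed $\varepsilon$. A covering argument completes the proof. ∎

**Proposition 3.1.** *Suppose that $n\to\infty$, $R\to\infty$, $bN-R\to\infty$ and $R/N\to\rho_0$. Then $\omega(R+\cdot)$ converges vaguely to $p(\rho_0)$ times the Lebesgue measure on $\mathbb R$.*

*Proof.* Write $p_0=p(\rho_0)$. By Lemma 3.1(ii) we may assume that there is a limit $\bar\omega$. The cap area $\Omega_d\rho^{d-1}I$ converges to $\mathsf a_t(\rho-r)$, where $\mathsf a_t(y)=V_{d-1}(t^2-y^2)_+^\delta$. Thus, at $r=R+y$, $A$ converges locally uniformly to $\bar A(y,t)=(\mathsf a_t*\bar\omega)(y)$, and $ct^d-C\le\bar A\le C(1+t)^d$. Put

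$$\Delta=\bar A-p_0V_dt^d,\qquad E=e^{-p_0V_dt^d}-e^{-\bar A}.$$

Then $E\Delta\ge0$ and $E^2\le Ce^{-ct^d}E\Delta$.

Direct calculation gives $\lambda=\varphi(\rho_0)\int V_dt^de^{-p_0V_dt^d}st^{s-1}\mathrm dt$. By Lemma 2.2 and (7), $v(R+y)/\varphi(\rho_0)$ therefore converges locally uniformly to
$$\bar v(y)=\int(\mathsf a_t*E(\cdot,t))(y)\,st^{s-1}\mathrm dt.$$
By (3), $\bar v$ is nonnegative and vanishes on $\operatorname{supp}\bar\omega$. With $\chi(y)=e^{-\varepsilon|y|}$ and $\varepsilon\le1$, it follows that

$$0\ge\int\chi\bar v\,(\mathrm d\bar\omega-p_0\,\mathrm dy)=\iint\chi(y)\,E\,[\Delta+O(\varepsilon e^{2t})]\,st^{s-1}\mathrm dy\,\mathrm dt.$$

Here we used $|\chi(y')/\chi(y)-1|\le\varepsilon te^t$ for $|y'-y|\le t$. By the Cauchy–Schwarz inequality, the finite quantity $X=\iint\chi E\Delta\,st^{s-1}\mathrm dy\,\mathrm dt$ satisfies $X\le C\varepsilon(X/\varepsilon)^{1/2}$, that is, $X\le C\varepsilon$. Letting $\varepsilon\to0$ gives $\Delta=0$. Dividing by $V_dt^d$ and letting $t\to0$ identifies $\bar\omega$. ∎

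## 4 Absolute continuity

Proposition 3.1 does not exclude a mixture of closely spaced spheres. To exclude it, we show that smoothing $\omega$ at a scale $h$ would lower the distortion unless $\omega$ has very little oscillation at that scale. The smoothing is admissible as long as it preserves positivity, which leads to an induction on scales.

### 4.1 The sensitivity function at small scales

Let $e_\pm(y)=(\pm y)_+^\delta$ and $\kappa=1/(2d+4)$. For small $H>0$, put $H_1=H^{1-\kappa}$. Fix a smooth $\eta:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$.

**Lemma 4.1.** *Fix $M>0$ and an integer $J\ge1$. Let $10\le R\le bN-10$, and suppose that $\omega([R-y,R+y])\le My$ for $H\le y\le3H_1$. Let $\omega_1$ be the restriction of $\omega(R+\cdot)$ to $[-4H,4H]$. Then, for $|y|\le H$,*

$$S(R+y)=S_0(y)-\sum_\pm c_\pm\int\eta(z/H)\,e_\pm(z-y)\,(e_\pm*\omega_1)(z)\,\mathrm dz+O(H^{d+1+\kappa}), \tag{8}$$

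*where $|S_0^{(J)}|\le CH^{-J}$, $c\le c_+\le C$ and $0\le c_-\le C$. The bounds are uniform in $R$, in large $n$ and in small $H$.*

*Proof.* Call a function of $y$ *regular* if its $J$-th derivative is $O(H^{-J})$. Write $\eta_H(\cdot)=\eta((\cdot-R)/H)$. We split (5) using the functions

$$\eta_0=\eta_{H_1}(|\alpha|)\,\eta_{H_1}(\beta),\qquad \eta_+=\eta_H(\beta)[1-\eta_{H_1}(|\alpha|)],\qquad\eta_-=\eta_H(|\alpha|)[1-\eta_{H_1}(\beta)]$$

and $1-\eta_0-\eta_+-\eta_-$.

*(a) No end is near $R$.* The last function vanishes when an end is within $2H$ of $R$. Elsewhere $|\partial_\rho^JI|\le CH^{-J}I$. Since $S\le\lambda_n$, this part is regular.

*(b) Both ends are near $R$.* Consider the support of $\eta_0$.

If $\alpha>0$, then $t\le3H_1$ and $A\le CH_1^d$. Replacing $f(A)$ by $1$ costs $O(H_1^{2d+s})$. What remains is regular, as one sees by writing the centre as $u=x+u'$, where $x=(R+y,0,\dots,0)$ and $\|u'\|\le t$.

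If $\alpha<0$, then $r\le3H_1$ and $B$ lies between $\mathscr B_d(R-3H_1)$ and $\mathscr B_d(R+3H_1)$. Hence $0\le A-A_*\le CR^{d-1}H_1$, where $A_*=\nu(\mathscr B_d(R-3H_1))\ge cR^d-C$. These balls have $m$-measure $O(R^{s-1}H_1^{d+1})$, so replacing $f(A)$ by $f(A_*)$ costs $O(H_1^{d+2})$. What remains is
$$f(A_*)\int\varphi(r/N)\int_{\|u-x\|}^\infty\eta_0\,st^{s-1}\,\mathrm dt\,\mathrm du,$$
with $u$ ranging over $\mathscr B_d(3H_1)$, and this is regular. Both errors are $O(H_1^{d+2})=O(H^{d+3/2})$.

*(c) One end is near $R$.* On the support of $\eta_\pm$, one end equals $R+z$ with $|z|\le3H$. The other, the far end, is at distance at least $2H_1$ from $R$. Fix the far end and the sign of $\alpha$, and let $r_0,t_0,A^\circ$ be the values of $r,t,A$ at $z=0$.

Call *exceptional* the case where $\alpha=-(R+z)$. Put $I'=1-I$ in that case, and $I'=I$ otherwise. For $\rho=R+y'$ with $|y'|\le4H$, one factor in (4) has modulus $|z-y'|$. The other three exceed $H_1$, so they vary by a relative amount $O(H/H_1)=O(H^\kappa)$. The odds $\upsilon/(1-\upsilon)$, inverted in the exceptional case, are therefore $|z-y'|\,t_0(2Rr_0)^{-1}[1+O(H^\kappa)]$, which is $O(H^\kappa)$. Consequently

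$$I'=c_d\Big(\frac{t_0}{Rr_0}\Big)^\delta e_\pm(z-y')\,[1+O(H^\kappa)]. \tag{9}$$

Let $A_1=\int_{|\rho-R|\le4H}I'\,\mathrm d\nu$. Set $A_0=A+A_1$ in the exceptional case and $A_0=A-A_1$ otherwise. For some $\tilde A$ between $A$ and $A_0$,

$$f(A)I=f(A_0)I+f'(\tilde A)A_1I', \tag{10}$$

up to a term $f(A)-f(A_0)$ in the exceptional case, which does not depend on $y$.

The radii within $H_1$ of $R$ contribute $O(\min(t,R)^{d-1}H_1)$ to each of $A$, $A_0$ and $A^\circ$. By Lemma 2.3, the contribution of the other radii changes by a factor $1+O(H^\kappa)$ as $z$ varies. Thus $A_0$, $\tilde A$ and $A^\circ$ all satisfy the bound of Lemma 3.1(i), and

$$|\tilde A-A^\circ|\le CH^\kappa\big[\min(\tilde A,A^\circ)+(1+t)^{d-1}\big]. \tag{11}$$

Consider the first term of (10). The dependence of $A_0$ on $z$ comes only from radii at distance at least $H$ from $R+z$. Lemma 2.3 gives $|\partial_z^jA_0|\le CH^{-j}A_0$, and so $|\partial_z^jf(A_0)|\le CH^{-j}e^{-A_0/4}$. Substitute $z=y+z'$ in the integral. The small factor in (4) then no longer depends on $y$. Each differentiation of $f(A_0)IW\eta_\pm$ in $y$ costs a factor $O(1/H)$, and (7) shows that the integral is regular.

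In the uniform case, the $\eta_-$ integral stops at $\beta=2N-\alpha$, which produces boundary terms. There $\beta\ge N+9$, whereas all radii of $\nu$ are at most $N$. Lemma 2.3 thus also controls the derivatives in $\beta$. Since $r^{d-1}I\le Ct^{d-1}$, these terms are $O(H^{-J})$ too.

For the second term of (10), we apply (9) to $I'$ and to $A_1$. The powers of $R$ and $r_0$ cancel, because $2\delta=d-1$. By (11) and (7),

$$f'(\tilde A)A_1I'W=-c_{d,s}\,|f'(A^\circ)|\,t_0^{s+d-2}\varphi(r_0/N)\,e_\pm(z-y)(e_\pm*\omega_1)(z)+O\big(H^{d+\kappa}(1+t)^{-2}\big).$$

In the uniform case this excludes a set of far ends of measure $O(H)$, where $\varphi$ jumps and both sides are $O(H^d)$. Multiplying by $\eta_\pm$ and integrating over $z$ and the far end gives (8), with $0\le c_\pm\le C$. The balls with $1\le t_0\le2$ have $A^\circ\le C$, so $c_+\ge c$. ∎

### 4.2 From one scale to the next

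Let $l_0=1+(d+3)/\kappa$ and fix an even $J\ge(d+1)l_0+2$. To a small $h$ we associate $\Lambda=h^{-1/l_0}$ and $H=\Lambda h$, so that

$$H^\kappa=\Lambda^{-d-3},\qquad \Lambda^{2-J}\le h^{d+1}.$$

Let $\psi$ be a smooth even probability density supported in $(-1/J,1/J)$, and define $\phi$ by $\delta_0-\phi=(\delta_0-\psi)^{*J/2}$. Then $\phi$ is smooth, even and supported in $(-1,1)$. Its Fourier transform satisfies $1-\hat\phi(\xi)\asymp\min(|\xi|,1)^J$. For a kernel $\theta$ we write $\theta_h=\theta(\cdot/h)/h$.

**Lemma 4.2.** *Fix $c_0,M>0$ and let $10\le R\le bN-10$. Suppose that*

$$(\phi_h*\omega)(x)\ge c_0\quad\text{and}\quad\omega([x-h,x+h])\le Mh \tag{12}$$

*whenever $|x-R|\le4H_1$. If $\theta\in C_c^\infty(\mathbb R)$ and $\hat\theta(\xi)=O(|\xi|^J)$ at $0$, then $|(\theta_h*\omega)(R)|\le C_\theta\Lambda^{-1/2}$, uniformly in $R$, in large $n$ and in small $h$.*

*Proof.* Lemma 4.1 applies. Let $\tilde\omega$ be the image of $\omega_1/h$ under $y\mapsto y/h$. It is supported in $[-4\Lambda,4\Lambda]$ and has bounded mass on unit intervals. Define

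$$\tilde v(y)=v(R+hy),\qquad\chi(y)=(1-4y^2/\Lambda^2)_+^J,\qquad\tau=\chi^2\tilde\omega-\phi*(\chi^2\tilde\omega).$$

The measure $\tau$ is supported in $[-\Lambda,\Lambda]$ and has total variation $O(\Lambda)$. We evaluate $\int\tilde v\,\mathrm d\tau$ in two ways.

First, with $x=(1-4y^2/\Lambda^2)_+$, (12) gives

$$\phi*(\chi^2\tilde\omega)(y)\ge c_0x^{2J}-C\Lambda^{-1}(x+4/\Lambda)^{2J-1}\ge-C\Lambda^{-2J}.$$

By (3), $0\le\tilde v\le\lambda_n$ and $\tilde v$ vanishes on $\operatorname{supp}\tilde\omega$. Hence $\int\tilde v\,\mathrm d\tau\le C\Lambda^{1-2J}$.

Next we insert (8). By Taylor's formula, $\lambda_n-S_0$ contributes $O(\Lambda^{1-J})$. The remainder contributes $O(\Lambda H^{d+1+\kappa})$. All these quantities are $O(h^{d+1}/\Lambda)$, so

$$\sum_\pm c_\pm\int\eta(z/\Lambda)\,(e_\pm*\tau)(z)\,(e_\pm*\tilde\omega)(z)\,\mathrm dz\le C/\Lambda.$$

As $|(e_\pm-\phi*e_\pm)(z)|\le C(1+|z|)^{\delta-J}$, removing the factor $\eta(z/\Lambda)$ costs $O(\Lambda^{d+2-J})$. Both integrals then equal $\iint\mathcal K(y-y')\chi^2(y)\,\tilde\omega(\mathrm dy)\,\tilde\omega(\mathrm dy')$, where

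$$\hat{\mathcal K}(\xi)=\Gamma(\delta+1)^2\,[1-\hat\phi(\xi)]\,|\xi|^{-d-1}.$$

To check this, multiply $e_\pm$ by $e^{-\varepsilon|z|}$, which gives the transform $\Gamma(\delta+1)(\varepsilon\pm i\xi)^{-\delta-1}$, and let $\varepsilon\to0$.

The function $\hat{\mathcal K}$ is even and integrable, with four integrable derivatives, so $|\mathcal K(y)|\le C(1+|y|)^{-4}$. As in the IMS localisation formula [3], symmetry allows us to replace $\chi^2(y)$ by $\chi(y)\chi(y')+\frac12[\chi(y)-\chi(y')]^2$. The second term contributes $O(\Lambda\cdot\Lambda^{-2})$. Since $c_++c_-\ge c$, we obtain

$$\int\hat{\mathcal K}(\xi)\,|\widehat{\chi\tilde\omega}(\xi)|^2\,\mathrm d\xi\le C/\Lambda.$$

Finally, $\int|\hat\theta|^2/\hat{\mathcal K}<\infty$, and $\chi=1+O(\Lambda^{-2})$ on bounded sets. The Cauchy–Schwarz inequality gives the result. ∎

**Theorem 4.1.** *For every $\varepsilon>0$ there is $L$ such that, for all large $n$, the restriction of $\mathbb P_n^*$ to*
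$$\{x:\ Ln^{-1/d}\le\|x\|\le b-Ln^{-1/d}\}$$
*has a continuous density $p_n$ with $|p_n-p|\le\varepsilon$. In particular, $\mathbb P_n^*$ is not a finite or countable mixture of spheres.*

*Proof.* Let $\underline p$ and $\overline p$ be the minimum and maximum of $p$ on $[0,b]$. Take $c_0=\underline p/2$ and $M=7\overline p$, and assume $\varepsilon<c_0$. Fix a small $h_0$, and let $\Lambda_j,H_{1,j}$ be associated with $h_j=2^{-j}h_0$.

By Proposition 3.1, applied along subsequences, there is $L$ such that the following holds for $L\le R\le bN-L$. On $[R-2,R+2]$, we have $|\phi_{h_0}*\omega-p(R/N)|\le\varepsilon/2$, and (12) holds with $h=h_0$.

Suppose that (12) and $|\phi_{h}*\omega-p(R/N)|\le\varepsilon$ hold on an interval for $h=h_j$. Shorten the interval by $4H_{1,j}$ at each end. On what remains, Lemma 4.2 with $\theta=\phi_{1/2}-\phi$ gives

$$|\phi_{h_{j+1}}*\omega-\phi_{h_j}*\omega|\le C\Lambda_j^{-1/2}.$$

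Now take a smooth $\psi_0\ge\mathbf 1_{[-1/2,1/2]}$ supported in $(-1,1)$, with $\int\psi_0\le3/2$. Lemma 4.2 with $\theta=\psi_0-\psi_0*\phi$ gives

$$\omega([x-h_{j+1},x+h_{j+1}])\le h_j\big(3\overline p+C\Lambda_j^{-1/2}\big)\le Mh_{j+1}.$$

The constants do not depend on $h_0$. We may therefore choose it so that $\sum_jC\Lambda_j^{-1/2}\le\varepsilon/2$ and $\sum_j4H_{1,j}\le1$, and the induction then continues indefinitely. On $[R-1,R+1]$, the functions $\phi_{h_j}*\omega$ converge uniformly to a continuous function within $\varepsilon$ of $p(R/N)$. They also converge weakly to $\omega$, so this function is its density. ∎

## 5 Mixtures of $k$ spheres

### 5.1 The loss and the distribution of the radii

Let $g_0(\rho)=[\rho^{d-1}p(\rho)^{2+1/d}]^{1/(d+2)}$ on $(0,r_{\max})$, and $g=g_0/\int g_0$. With $\zeta$ the Riemann zeta function, define

$$C_*=\frac{d\,V_d^{1/d}\,\zeta(d+1)}{2\pi^2}\ \frac{\Gamma(1+(s-1)/d)}{\Gamma(s/d)}\ \Big(\int_0^{r_{\max}}g_0(\rho)\,\mathrm d\rho\Big)^{d+2}.$$

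**Theorem 5.1.** *If $n\to\infty$ and $k/n^{1/d}\to\infty$, then*
$$\frac{D_{n,k}^*}{D_n^*}-1\sim C_*\Big(\frac{n^{1/d}}k\Big)^{d+1}.$$
*For any sequence of mixtures of $k$ spheres whose relative excess distortion has this equivalent, the empirical distribution of the $k$ radii converges weakly to the density $g$.*

Since $D_{n,k}^*$ is nonincreasing in $k$, we obtain the number of spheres required for a given efficiency.

**Corollary 5.1.** *As $n\to\infty$ and $\varepsilon\to0$, at any rates, the least $k$ such that $D_n^*/D_{n,k}^*\ge1-\varepsilon$ is equivalent to $n^{1/d}(C_*/\varepsilon)^{1/(d+1)}$.*

The next two subsections prove the theorem. Let $\nu'$ be spherically symmetric, with mass $n$ and bounded support, and let $\omega'$ correspond to it as $\omega$ does to $\nu$. With $A'=\nu'(B)$ and $\Delta=A'-A$,

$$\mathcal D(\nu')-\mathcal D(\nu)=\int v\,\mathrm d\nu'+\int\mathcal R\,\mathrm dm,\qquad\mathcal R=G(A')-G(A)-G'(A)\Delta. \tag{13}$$

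Both integrands are nonnegative. Put

$$w_\rho(t)=\tfrac12st^{s-1}\varphi(\rho)e^{-p(\rho)V_dt^d},\qquad\mathcal L(\rho)=\frac{\zeta(d+1)}{\pi^2}\,\Omega_d\rho^{d-1}p(\rho)^2\int_0^\infty t^{d-1}w_\rho(t)\,\mathrm dt.$$

Evaluating the integral gives $\mathcal L=QC_*g^{d+2}$. By Lemma 2.2, we must show that the least value of (13) with $k$ spheres is equivalent to $nQC_*(N/k)^{d+1}$.

### 5.2 Lower bound

We need the optimality of the rectangle rule for the Sobolev order $(d+1)/2$, which is not an integer when $d$ is even. The proof uses a Blaschke product vanishing at the nodes, a standard device in optimal recovery [8].

**Lemma 5.1.** *Let $\tau_j=\sum_{l=1}^Kw_le^{-2\pi ijx_l}$, with $w_l$ and $x_l$ real. For every $\varepsilon\ge0$,*
$$\sum_{j\ne0}\frac{|\tau_j|^2}{(|j|/K+\varepsilon)^{d+1}}\ge2\tau_0^2\sum_{l\ge1}\frac1{(l+\varepsilon)^{d+1}}.$$

*Proof.* For $0<a<1$, put $z_l=ae^{2\pi ix_l}$ and $F(z)=\sum_lw_l/(1-\bar z_lz)=\sum_{j\ge0}\tau_ja^jz^j$. Let $\Pi$ be the Blaschke product with zeros $z_l$. In the Hardy space $H^2$, the function $\Phi=1-\overline{\Pi(0)}\,\Pi$ satisfies $\|\Phi\|^2=1-a^{2K}$ and $\langle\Phi,F\rangle=\sum_lw_l\Phi(z_l)=\tau_0$. The Cauchy–Schwarz inequality yields
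$$\sum_{j\ge1}|\tau_j|^2a^{2j}\ge\tau_0^2\sum_{l\ge1}a^{2Kl}.$$
Set $a^2=e^{-y/K}$ and integrate against $y^de^{-\varepsilon y}\,\mathrm dy$. ∎

**Lemma 5.2.** *Fix $\varepsilon>0$ and a compact subinterval of $(0,r_{\max})$. There are $T$ and $K_0$ with the following property, for all large $n$ and all $R$ with $R/N$ in that subinterval. If $K\ge K_0$ and the restriction of $\omega'$ to $(R,R+T)$ is carried by at most $K$ points, then*
$$\int_{R<r<R+T}\mathcal R\,\mathrm dm\ge(1-\varepsilon)\,N^{d-1}\mathcal L(R/N)\,T^{d+2}K^{-d-1}.$$

*Proof.* Fix, in this order, a small $\varepsilon'>0$, a smooth cut-off $\vartheta$ with values in $[0,1]$ and compact support in $(0,t_1)$, $t_1\geq1$, and a large $T$. Suppose that the inequality fails along a sequence with $n,K\to\infty$ and $R/N\to\rho_0$. Write $p_0=p(\rho_0)$ and $w=w_{\rho_0}$.

*Reduction to a quadratic form.* By Proposition 3.1, $A\to p_0V_dt^d$ locally uniformly. For bounded $t$ we have $\mathcal R\ge c\min(\Delta^2,|\Delta|)$, so $\Delta\to0$ locally in measure on $\{0<r-R<T,\ t>0\}$. As $A'$ is monotone in $\alpha$ and in $\beta$, the convergence is locally uniform. Hence $\sigma=(\omega'-\omega)(R+\cdot)$ has locally bounded variation on $(0,T)$. It tends vaguely to $0$ there, since any limit has zero convolution with every $\mathsf a_t$ for small $t$.

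Let $\chi$ be smooth with values in $[0,1]$, supported in $[t_1+1,T-t_1-1]$ and equal to $1$ on $[t_1+2,T-t_1-2]$. By Taylor's formula, the integral in the lemma is at least $[1-o(1)]\,\Omega_dR^{d-1}TX$, where

$$X=\frac1T\iint\chi^2(r-R)\,\Delta^2\,\vartheta w\,\mathrm dr\,\mathrm dt.$$

*Fourier coefficients.* Put $\xi_j=2\pi j/T$, $\Theta=\int t^{d-1}\vartheta w\,\mathrm dt$ and

$$Y_j^\pm=\frac1T\iint\chi(r-R)\,\Delta\ t^\delta e^{-i\xi_j(r-R\pm t)}\,\vartheta w\,\mathrm dr\,\mathrm dt.$$

In $L^2(\vartheta w\,\mathrm dt)$, the two functions $t^\delta e^{\pm i\xi_jt}$ have squared norm $\Theta$ and become orthogonal as $|j|\to\infty$. Parseval's identity in $r$ therefore gives, for large $j_0$,

$$X\ge\frac{1-\varepsilon'}{\Theta}\sum_\pm\sum_{|j|>j_0}|Y_j^\pm|^2.$$

By (4), $\Omega_d\rho^{d-1}I$ is $(\beta-\rho)_+^\delta(\rho-\alpha)_+^\delta$ times a smooth function that tends to $V_{d-1}$ in $C^\infty$ on the region considered. In $Y_j^+$ we integrate first in $\alpha$, and in $Y_j^-$ first in $\beta$. For the other variable we use the expansion [4, Section 2.8]

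$$\int_0^\infty z^\delta a(z)e^{-i\xi z}\,\mathrm dz=\Gamma(\delta+1)\,a(0)\,(i\xi)^{-\delta-1}+O(|\xi|^{-\delta-2}),$$

which is uniform over bounded subsets of $C_c^\infty(\mathbb R)$. Since $\Gamma(\delta+1)V_{d-1}=\pi^\delta$, the result is

$$|Y_j^\pm|=(2\pi)^\delta\,\Theta\,|\xi_j|^{-\delta-1}|y_j^\pm|,\qquad y_j^\pm=\frac1T\int\chi_\pm(y)e^{-i\xi_jy}\,\sigma(\mathrm dy)+O(1/|j|).$$

Here the $\chi_\pm$ are continuous and supported in $[1,T-1]$. They converge uniformly to $\Theta^{-1}\int\chi(y\mp t)t^{d-1}\vartheta w\,\mathrm dt$, which equals $1$ except within $2t_1+2$ of the endpoints. Thus

$$X\ge\frac{(1-\varepsilon')\Theta}{4\pi^2}\Big(\frac TK\Big)^{d+1}\sum_\pm\sum_{|j|>j_0}\frac{|y_j^\pm|^2}{(|j|/K+\varepsilon')^{d+1}}. \tag{14}$$

*Comparison with a quadrature rule.* Let $\tau_j^\pm=T^{-1}\int\chi_\pm e^{-i\xi_jy}\,\omega'(R+\mathrm dy)$. These are the Fourier coefficients of a measure with at most $K$ atoms, and $\tau_0^\pm=p_0+O(t_1/T)+o(1)$. In $\ell^2(\mathbb Z\setminus\{0\})$, the distance between $(\tau_j^\pm)$ and $(y_j^\pm\mathbf 1_{|j|>j_0})$ is at most

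$$C(t_1/T)^{1/2}+C_Tj_0^{-1/2}+o(1).$$

The first term bounds the coefficients of $\chi_\pm\,\omega(R+\cdot)$, by Parseval's identity and Theorem 4.1. The second comes from the errors $O(1/|j|)$. The frequencies $|j|\le j_0$ add $o(1)$, because $\sigma\to0$.

The weights in (14) are at most $\varepsilon'^{-d-1}$. By Lemma 5.1, each inner sum is therefore at least $2\zeta(d+1)p_0^2$, up to an error that is arbitrarily small if $\varepsilon'$ is small, $T$ is then large, and $j_0$ is then large. Also, $\vartheta$ can be chosen so that $\Theta$ is arbitrarily close to $\int t^{d-1}w\,\mathrm dt$. The choices of $\varepsilon',\vartheta,T$ are uniform in $\rho_0$. This contradicts the assumed failure. ∎

Now let $\nu'$ be carried by $k$ spheres. Fix $\rho\in(0,r_{\max})$ and put $F=\int_0^\rho g$. Pass to a subsequence along which the proportion of radii below $\rho N$ tends to $x$.

Take a compact subinterval of $(0,\rho)$ and one of $(\rho,r_{\max})$, dilate them by $N$, and cut them into windows of length $T$. To a window containing $K_i$ radii, apply Lemma 5.2 with $K=K_i+K_0$. The added terms $K_0$ sum to $O(N)=o(k)$. On each subinterval use Hölder's inequality in the form
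$$\sum a_iz_i^{-d-1}\ge\Big(\sum a_i^{1/(d+2)}\Big)^{d+2}\Big(\sum z_i\Big)^{-d-1}.$$
Letting $\varepsilon\to0$ and enlarging the subintervals, we obtain

$$\liminf\frac{\mathcal D(\nu')-\mathcal D(\nu)}{nQC_*(N/k)^{d+1}}\ge\frac{F^{d+2}}{x^{d+1}}+\frac{(1-F)^{d+2}}{(1-x)^{d+1}}\ge1.$$

The last inequality is strict unless $x=F$. This proves the lower bound and the assertion on the radii.

### 5.3 Upper bound

**Lemma 5.3.** *Let $\sigma=\sum_i\sigma_i$, where the signed measures $\sigma_i$ have total variation at most $M$ and annihilate polynomials of degree at most $d$. Suppose that they are supported by subintervals of $[a,\infty)$, $a>0$, of length at most $h$ and with bounded overlap. Then*
$$\Big|\int I\,\mathrm d\sigma\Big|\le CM\Big(\frac{th}{ar}\Big)^\delta.$$
*For $L\ge1$, the intervals at distance at least $Lh$ from both ends of $B$ contribute at most $L^{\delta-d}$ times this bound.*

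*Proof.* For an interval within $h$ of an end, bound $|\int I\,\mathrm d\sigma_i|$ by $M$ times the integral of $|\partial_\rho I|$ over that interval. For the others, Taylor's formula gives the bound $Mh^d\int|\partial_\rho^{d+1}I|$. Sum these bounds using (6). ∎

Fix $\varepsilon>0$. We construct $\nu'$ on $[1+O(\varepsilon^{1/(d+1)})]k$ spheres contained in $\operatorname{supp}\nu$, so that the first term of (13) vanishes.

*Step 1: most of the mass.* Choose a smooth $q\ge0$ with compact support in $(0,r_{\max})$, such that $q<p$ on this support and $\int_{\mathbb R^d}(p-q)\le\varepsilon$. Let $\Xi(\rho)=k\int_0^{\rho/N}g$. Let $\mathsf b$ be the $1$-periodic function of mean zero with $\mathsf b^{(d+1)}=\sum_{i\in\mathbb Z}\delta_i-1$, and define

$$\sigma=\partial_\rho^{d+1}\Big[\Omega_d\rho^{d-1}q(\rho/N)\,\Xi'(\rho)^{-d-1}\,\mathsf b(\Xi(\rho))\Big].$$

By Leibniz's rule, $\sigma$ consists of nonnegative atoms at the points where $\Xi$ is an integer, and of a density $-\Omega_d\rho^{d-1}[q(\rho/N)+O(1/k)]$ on $N\operatorname{supp}q$. By Theorem 4.1, $\nu+\sigma=\nu_1+\nu_2$, where $\nu_1\ge0$ is carried by at most $k$ spheres and $\nu_2\ge0$ has mass at most $2\varepsilon n$. Both are supported in $\operatorname{supp}\nu$.

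*Step 2: the remainder.* Let $a_j=2^jN$ and $j_1=\lceil(d+2)\log_2k\rceil$. For $-j_1\le j\le\log_2N$, put

$$k_j=\big\lceil\varepsilon^{1/(d+1)}\,k\,2^{-|j|/(2d+2)}\big\rceil.$$

Cut the block $(a_j,2a_j]$, at no more than $2k_j$ points, into open intervals of length at most $a_j/k_j$ and $\nu_2$-mass at most $2\varepsilon n/k_j$. Keep any mass at the cut points. On each open interval, use Carathéodory's theorem to replace $\nu_2$ by a positive measure on at most $d+1$ points of its support, with the same moments up to degree $d$. Move the mass of $[0,a_{-j_1}]$ to one point of its support.

Adding $\nu_1$ gives $\nu'$. This step uses $O(\varepsilon^{1/(d+1)}k+\log k)$ spheres.

*Step 3: a weighted norm.* By (13), the excess is at most
$$\|\Delta\|^2:=\int_{t\le r+N^2}\tfrac12G''(\min(A,A'))\,\Delta^2\,\mathrm dm.$$
We use the same weight to define $\|\cdot\|$ for other functions. We claim that

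$$G''(\min(A,A'))\,\varphi(r/N)\le C(1+t)^{1/2-d-s}(1+\beta/N)^{-2}, \tag{15}$$

with $C$ independent of $\varepsilon$.

The distribution function of $\sigma$ is $O(n/k)$, and $\nu$ has radial density at least $cN^{d-1}$ near $\operatorname{supp}\sigma$. Together with Step 2, this shows that $\nu'$ is obtained from $\nu$ by moving the mass at radius $\rho$ radially by $o(1)(1+\rho/N)^2$. There are three cases.

- If $t\ge r$, then $B$ contains a ball of radius $\min(t,N)/2$ inside $\mathscr B_d(N)$. Both $A$ and $A'$ obey the bound of Lemma 3.1(i), and (15) follows from (7).
- If $t<r$ and $t\le(1+r/N)^2$, the decay of $\varphi$ suffices.
- Otherwise $\min(A,A')\ge A'':=\nu(\mathscr B_d(u,t/2))$. By symmetry $A''\le n/2$, so $G''(A'')\le2f(A'')$. Consider the balls containing $u$, with radius at most $t/4$ and centre of norm at most $r$. As $\varphi$ is nonincreasing, they give $\lambda_n\ge S(u)\ge cf(A'')\varphi(r/N)t^{d+s}$. The left-hand side of (15) is then at most $C\min\{t^{-d-s},\varphi(r/N)\}$, and a weighted geometric mean gives (15).

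*Step 4: the error of Step 2.* Write $\Delta=\Delta_1+\Delta_2$, with $\Delta_1=\int I\,\mathrm d\sigma$. By Lemma 5.3, the contribution $\Delta_{2,j}$ of block $j$ satisfies $r^{d-1}\Delta_{2,j}^2\le C\varepsilon^2n^2k_j^{-d-1}t^{d-1}$. It vanishes unless $|r-t|\le2a_j$ and $\beta\ge a_j$. Hence (15) gives

$$\|\Delta_{2,j}\|^2\le C\varepsilon^2n^2N2^{-|j|}k_j^{-d-1}\le C\varepsilon\,2^{-|j|/2}\,n(N/k)^{d+1}.$$

The contribution of $[0,a_{-j_1}]$ is bounded by $n$ and vanishes unless $|r-t|\le Nk^{-d-2}$, so its squared norm is $O(n^2Nk^{-d-2})$. By the triangle inequality, $\|\Delta_2\|^2\le C\varepsilon\,n(N/k)^{d+1}$ for large $k$.

*Step 5: the error of Step 1.* Insert a smooth partition of unity $\sum_i\psi(\Xi-i)=1$, with $\psi$ compactly supported, in the bracket defining $\sigma$. This gives a decomposition as in Lemma 5.3, with $M\asymp n/k$, $h\asymp N/k$ and $a\asymp N$. Thus $r^{d-1}\Delta_1^2\le C_qn^2k^{-d-1}t^{d-1}$, and $\Delta_1=0$ unless $|r-t|\le C_qN$. By (15), the values of $t$ outside a large compact subset of $(0,\infty)$ contribute an arbitrarily small multiple of $n(N/k)^{d+1}$.

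For $t$ in such a compact set, only $r/N$ near $\operatorname{supp}q$ matters. There $A$ and $A'$ both equal $p(r/N)V_dt^d+o(1)$. Let $h=N/[kg(r/N)]$ be the local spacing. By Lemma 5.3, we may discard the $\sigma_i$ farther than $Lh$ from the ends, at a cost $O(L^{\delta-d}h^{\delta+1})$. Rescale the others by $h$, pass to the limit, and let $L\to\infty$. This gives, uniformly,

$$\Delta_1=V_{d-1}(2t)^\delta h^{\delta+1}\Big\{q(r/N)\big[E(\Xi(\beta))+E(-\Xi(\alpha))\big]+o(1)\Big\},$$

where

$$E(x)=\sum_l\Big(e_+*\partial^{d+1}[\psi(\cdot-l)\,\mathsf b]\Big)(x)=\Gamma(\delta+1)\sum_{j\ne0}(2\pi ij)^{-\delta-1}e^{2\pi ijx}.$$

Since $h\to0$, the pair $(\Xi(\alpha),\Xi(\beta))$ becomes equidistributed modulo $1$ in the integral. As $E$ has mean zero, the local mean of $\Delta_1^2$ is asymptotically

$$2V_{d-1}^2(2t)^{d-1}q^2h^{d+1}\int_0^1E^2=\frac{\zeta(d+1)}{\pi^2}\,t^{d-1}q^2h^{d+1}.$$

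Using $q\le p$, we obtain

$$\limsup\frac{\|\Delta_1\|^2}{n(N/k)^{d+1}}\le\int_0^{r_{\max}}\mathcal L\,g^{-d-1}\,\mathrm d\rho=QC_*.$$

Combine this with Step 4, replace $k$ by $\lfloor k/(1+C\varepsilon^{1/(d+1)})\rfloor$, and let $\varepsilon\to0$. This completes the proof of Theorem 5.1. ∎

### 5.4 Two examples

#### 5.4.1 Uniform distribution in the ball

Here $p=1/V_d$, and

$$C_*=\frac{d\,\zeta(d+1)}{2\pi^2V_d^2}\ \frac{\Gamma(1+(s-1)/d)}{\Gamma(s/d)}\ \Big(\frac{d+2}{2d+1}\Big)^{d+2}.$$

The $i$-th of the $k$ best radii is $(i/k)^{(d+2)/(2d+1)}+o(1)$, whatever $s$. These radii reach much deeper into the ball than the quantiles $(i/k)^{1/d}$ of $\|U\|$.

**Remark 5.1.** For $d=8$ and $s=2$, $C_*\simeq3.2\times10^{-5}$. With $\varepsilon=10^{-4}$, the formula of Corollary 5.1 gives $2.1$ spheres for $n=10^3$ and $3.7$ for $n=10^5$, while [9] reports two and four. The agreement is only indicative: these sizes are far from the asymptotic regime, and the algorithm in [9] stops on a lower bound for the efficiency. The exponent does show why a continuum is hard to detect numerically. In dimension 8, doubling the required number of spheres means dividing $\varepsilon$ by $512$. ◁

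#### 5.4.2 Normal distribution

Here $p$ is the density of $\mathcal N(0,(1+s/d)\mathbf I_d/d)$, and

$$g(\rho)\propto\rho^{(d-1)/(d+2)}\exp\Big[-\frac{d(2d+1)}{2(d+2)(d+s)}\,\rho^2\Big].$$

The squared radii are thus asymptotically gamma distributed, with shape parameter $(2d+1)/(2d+4)$.

## 6 Conclusions

For the uniform distribution in a ball and for the normal distribution, finite mixtures of spheres cease to be optimal when $n$ is large. They remain very good approximations: their loss decreases as $k^{-d-1}$, and both its constant and the best radii are given by explicit formulas of Zador's type.

Two questions are left open. Proposition 3.1 is proved by compactness, so we have no estimate, in terms of $d$, of the size $n$ at which an absolutely continuous part first appears. Finite mixtures may well be exactly optimal below that size. Theorem 4.1 also leaves out a central ball of radius $O(n^{-1/d})$ and the outer part of the support, where individual spheres may still carry mass.
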